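# A maximum principle for the NPMLE of a continuous distribution function from balanced ranked set samples

Claude

*Autonomous unpublished manuscript*

We give a short proof of a theorem of Huang (1997): for balanced ranked set samples with fixed set size from a continuous distribution function, the nonparametric maximum likelihood estimator (NPMLE) is strongly consistent, asymptotically Gaussian in the supremum norm, regular and efficient. A single convexity argument bounds the error of the NPMLE at every sample size and shows that the integral equation describing the limit has a unique solution.

## 1. Introduction

Fix a set size $k\ge1$, and let $F_{rk}$ be the law of the $r$th smallest of $k$ independent draws from a distribution function $F_0$. In a balanced ranked set sample one observes $n=mk$ independent variables $X_{rj}\sim F_{rk}$, where $1\le r\le k$ and $1\le j\le m$. All limits below are taken as $m\to\infty$.

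The design is due to McIntyre (1952), and the pooled empirical distribution function was studied by Stokes and Sager (1988). Kvam and Samaniego (1994) introduced the NPMLE $\widehat F_n$, which also uses the ranks. Its large sample theory is due to Huang (1997). He obtains consistency from Helly's selection theorem and a case analysis of a nonlinear limiting equation. He then applies a limit theorem for infinite-dimensional $M$-estimators. Its hypotheses are checked by means of an entropy bound and a maximal inequality, Fréchet differentiation, the Arzelà–Ascoli theorem and the Fredholm alternative. Dümbgen and Zamanzade (2020) treat an estimator that maximizes, separately for each $t$, the likelihood of the indicators $1_{\{X_{rj}\le t\}}$. That estimator has a different limit in general (Remark 2.3), so their results do not give Huang's theorem.

In this paper we prove the theorem, under the same assumption that $F_0$ is continuous, without any of the tools just listed. The score equation can be written exactly as

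$$
\bigl(I+(k-1)K_{\widehat F_n}\bigr)(\widehat F_n-F_0)=\text{an empirical error},
$$

where $K_F$ is an integral operator built from $F$. We show that the inverse of $I+(k-1)K_F$ has norm at most $2$ for *every* distribution function $F$. The equation can therefore be inverted before anything is known about $\widehat F_n$, which gives consistency and the rate $n^{-1/2}$ together. The limit law then follows from Donsker's theorem on the line, and efficiency from the textbook criterion on influence functions.

The score equation, its kernel, the use of bounded variation and the score operator are taken from Huang (1997), and are derived again below. The bound on the inverse is an instance of the complete maximum principle of potential theory, and the Neumann series that accompanies it is the usual construction of a resolvent [Meyer (1966), Chapter X]. Sign arguments on a maximal interval were used to prove uniqueness by Gu and Zhang (1993) and by Huang. Integral equations whose kernel involves the NPMLE were used for interval censoring by Geskus and Groeneboom (1999). Our contribution is to apply the maximum principle to $K_{\widehat F_n}$ at finite $n$.

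## 2. Main results

Put $c=k-1$, and let $\|\cdot\|$ denote the supremum norm on $\mathbb R$ or the associated operator norm. For continuous $F_0$,

$$
dF_{rk}(x)=k\binom{c}{r-1}F_0(x)^{r-1}(1-F_0(x))^{k-r}\,dF_0(x). \tag{1}
$$

List the ranks and observations as $(r_i,X_i)$, $1\le i\le n$, and let $P_n$ be their empirical measure. With $F\{x\}=F(x)-F(x-)$ and $0\log0=0$, the log-likelihood is

$$
l_n(F)=\sum_{i=1}^n\bigl[(r_i-1)\log F(X_i)+(k-r_i)\log(1-F(X_i))+\log F\{X_i\}\bigr]. \tag{2}
$$

This is an upper semicontinuous function of finitely many masses, those of the observed points and of the complementary intervals. It is finite when all these masses are positive, so it attains a finite maximum. We let $\widehat F_n$ be any maximizing distribution function. Probabilities are outer probabilities where necessary, and $\Rightarrow$ denotes weak convergence as in van der Vaart and Wellner (1996).

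For $0<u<1$ and $0\le v\le1$, define

$$
\kappa(u,v)=\frac{u\wedge v-uv}{u(1-u)}=\min\Bigl\{\frac vu,\frac{1-v}{1-u}\Bigr\},
$$

and set $\kappa(0,v)=\kappa(1,v)=0$. Then $0\le\kappa\le1$. As a function of $v$, the kernel is a tent: it is continuous, concave, zero at $0$ and $1$, and affine on either side of $u$. As a function of $u$, it is nondecreasing on $[0,v]$ and nonincreasing on $[v,1]$. For a distribution function $F$, let

$$
\psi_{F,t}(r,x)=1_{\{x\le t\}}-F(t)+\bigl(r-1-cF(x)\bigr)\,\kappa(F(x),F(t)).
$$

Multiply $d\widehat F_n(x)$ by $1+\theta(1_{\{x\le t\}}-\widehat F_n(t))$, where $|\theta|<1$. This gives a distribution function, in which the value $u=\widehat F_n(x)$ has been replaced by $u+\theta u(1-u)\kappa(u,\widehat F_n(t))$. The derivative of $l_n$ along this path vanishes at $\theta=0$. Since $(r-1)(1-u)-(k-r)u=r-1-cu$, we obtain the score equation

$$
P_n\psi_{\widehat F_n,t}=0\qquad\text{for all }t. \tag{3}
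$$

Let $\mathbb F_r$ be the empirical distribution function of $X_{r1},\dots,X_{rm}$.

**THEOREM 2.1** (Finite-sample bound and strong consistency). *If $F_0$ is continuous, then for every sample*

$$
\|\widehat F_n-F_0\|\le 6\sum_{r=1}^k\|\mathbb F_r-F_{rk}\|. \tag{4}
$$

*In particular, $\|\widehat F_n-F_0\|$ tends to zero almost surely and is $O_p(n^{-1/2})$.*

Let $\mathscr B$ be the Banach space of bounded Borel functions on $\mathbb R$, and $D$ its closed subspace of right-continuous functions with left limits.

**THEOREM 2.2** (Weak convergence and efficiency). *Let $F_0$ be continuous.*

(i) *For each $x$, the equation*

$$
h(t)+c\int\frac{F_0(s\wedge t)-F_0(s)F_0(t)}{F_0(s)(1-F_0(s))}\,h(s)\,dF_0(s)=1_{\{x\le t\}}-F_0(t) \tag{5}
$$

*has a unique solution $h=\nu(x,\cdot)$ in $\mathscr B$. Moreover, $\sqrt n(\widehat F_n-F_0)\Rightarrow Z$ in $D$, where $Z$ is a tight centered Gaussian process with*

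$$
\begin{aligned}
\operatorname{Cov}(Z(s),Z(t))={}&\int\nu(x,s)\nu(x,t)\,dF_0(x)\\
&+c\int\frac{\int_{-\infty}^x\nu(u,s)\,dF_0(u)\int_{-\infty}^x\nu(u,t)\,dF_0(u)}{F_0(x)(1-F_0(x))}\,dF_0(x).
\end{aligned} \tag{6}
$$

(ii) *The estimator $\widehat F_n$ is regular and asymptotically efficient at $F_0$.*

**REMARK 2.1.** Huang states Theorem 2.2 for $F_0$ carried by $[0,\tau]$, $\tau\le\infty$; that form follows by restriction. Uniqueness in (5) holds even among $F_0$-integrable functions, since $\kappa\le1$ forces any such solution to be bounded. Regularity and efficiency have the meaning given in Bickel, Klaassen, Ritov and Wellner [(1993), pages 180–182], with the same tangent space as in Huang's paper.

**REMARK 2.2.** Huang's consistency theorem is stated without continuity, but for the likelihood (2) and $k\ge2$ this assumption is necessary. For example, if $F_0$ is a unit mass at $t$, then (2) is maximized by $\widehat F_n(t)=(k+1)/(2k)$ for every $m$. More generally, we check in the Appendix that an atom of mass $p$ forces

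$$
\liminf_n\|\widehat F_n-F_0\|\ge\frac{k-1}{2k}\,p^2\qquad\text{a.s.}
$$

For $k=1$, the NPMLE is the empirical distribution function and is consistent for every $F_0$.

**REMARK 2.3.** For $k=2$, uniform $F_0$ and $t=1/2$, the asymptotic variance of $\widehat F_n(t)$ is strictly smaller than that of the pointwise likelihood estimator of Dümbgen and Zamanzade (2020). This too is checked in the Appendix. Neither this remark nor the preceding one is used in proving the theorems.

## 3. Proofs

Throughout this section $F_0$ is continuous. For a distribution function $F$, define

$$
K_Fh(t)=\int\kappa(F(x),F(t))\,h(x)\,dF_0(x),\qquad h\in\mathscr B.
$$

Clearly $\|K_F\|\le1$. The maximum principle, Lemma A.1 in the Appendix, states that $I+cK_F$ is invertible and that

$$
\|(I+cK_F)^{-1}\|\le2\qquad\text{for every }F. \tag{7}
$$

We also use Koksma's inequality. If $g$ has total variation $V(g)$, and $\alpha$ is the distribution function of a finite signed measure of total mass zero, then

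$$
\Bigl|\int g\,d\alpha\Bigr|\le V(g)\,\|\alpha\|. \tag{8}
$$

For monotone $g$, this follows by integrating over $y$ the signed measure of the half-line $\{g>y\}$. The Jordan decomposition gives the general case.

**PROOF OF THEOREM 2.1.** Let $P=EP_n$, so that $Pf=k^{-1}\sum_r\int f(r,x)\,dF_{rk}(x)$. By (1), under $P$ the variable $x$ has law $F_0$, and given $x$, the variable $r-1$ is binomial with parameters $c$ and $F_0(x)$. Replacing $r-1$ by its conditional mean $cF_0(x)$ gives

$$
P\psi_{F,t}=-(I+cK_F)(F-F_0)(t). \tag{9}
$$

Together with (3), this yields the exact equation

$$
(I+cK_{\widehat F_n})(\widehat F_n-F_0)(t)=(P_n-P)\psi_{\widehat F_n,t}
=\frac1k\sum_{r=1}^k\int\psi_{\widehat F_n,t}(r,\cdot)\,d(\mathbb F_r-F_{rk}). \tag{10}
$$

As functions of $x$, the factor $\kappa(F(x),F(t))$ is bounded by $1$ and has variation at most $2$, while $r-1-cF(x)$ has absolute value and variation at most $c$. Hence, for all $F$, $t$ and $r$,

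$$
V\bigl(\psi_{F,t}(r,\cdot)\bigr)\le1+3c\le3k. \tag{11}
$$

By (8), the right side of (10) is at most $3\sum_r\|\mathbb F_r-F_{rk}\|$ in absolute value. Now (7) gives (4). The remaining assertions follow from the Glivenko–Cantelli and Donsker theorems. □

To find the limit, we replace $\widehat F_n$ by $F_0$ in the two subscripts of (10). Write

$$
K=K_{F_0},\qquad T=(I+cK)^{-1},\qquad Z_n=\sqrt n(\widehat F_n-F_0),\qquad \alpha_r=\sqrt m(\mathbb F_r-F_{rk}).
$$

Since $P\psi_{F_0,t}=0$ by (9), we may define

$$
W_n(t)=\sqrt n\,P_n\psi_{F_0,t}=k^{-1/2}\sum_{r=1}^k\int\psi_{F_0,t}(r,\cdot)\,d\alpha_r. \tag{12}
$$

Donsker's theorem states that $(\alpha_r)_{r\le k}\Rightarrow(\mathbb B_r\circ F_{rk})_{r\le k}$ in $D^k$, where the $\mathbb B_r$ are independent Brownian bridges. Each $F_{rk}$ is a polynomial in $F_0$, so the limits are uniformly continuous functions of $F_0$. Consequently the modulus

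$$
\omega_n(\delta)=\max_r\,\sup\bigl\{|\alpha_r(x)-\alpha_r(y)|:|F_0(x)-F_0(y)|\le\delta\bigr\}
$$

satisfies $\omega_n(\delta_n)=o_p(1)$ whenever $\delta_n=o_p(1)$.

**LEMMA 3.1.** $\|Z_n-TW_n\|=o_p(1)$.

**PROOF.** Let $\delta=\|\widehat F_n-F_0\|^{1/2}\in(0,1]$. On $[\delta,1-\delta]\times[0,1]$, the kernel $\kappa$ is Lipschitz in each variable with constant $1/\delta$. The set where $F_0(x)\notin[2\delta,1-2\delta]$ has $F_0$-mass at most $4\delta$. Therefore, for every $t$,

$$
\int\bigl|\kappa(\widehat F_n(x),\widehat F_n(t))-\kappa(F_0(x),F_0(t))\bigr|\,dF_0(x)\le\frac{2\delta^2}{\delta}+4\delta=6\delta .
$$

It follows that $\|K_{\widehat F_n}-K\|\le6\delta$. It also follows, using (11), that $g=(\psi_{\widehat F_n,t}-\psi_{F_0,t})(r,\cdot)$ satisfies

$$
V(g)\le6k,\qquad \int|g|\,dF_0\le k\delta^2+6c\delta\le7k\delta .
$$

Cut the line into $N=\lceil1/\delta\rceil\le2/\delta$ intervals of equal $F_0$-mass. Let $\bar\alpha_r$ agree with $\alpha_r$ at their endpoints, including $\pm\infty$, and be an affine function of $F_0$ on each interval. Then $\|\alpha_r-\bar\alpha_r\|\le\omega_n(\delta)$ and $|d\bar\alpha_r/dF_0|\le N\omega_n(\delta)$. Applying (8) to $\alpha_r-\bar\alpha_r$, we get

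$$
\Bigl|\int g\,d\alpha_r\Bigr|\le\Bigl(V(g)+N\int|g|\,dF_0\Bigr)\omega_n(\delta)\le20k\,\omega_n(\delta).
$$

Multiply (10) by $\sqrt n$ and compare with (12). The estimates above give

$$
\|(I+cK)Z_n-W_n\|\le6c\,\delta\,\|Z_n\|+20k^{3/2}\omega_n(\delta).
$$

The right side is $o_p(1)$ by Theorem 2.1, and $\|T\|\le2$. □

We next express $TW_n$ as a sum of scores. Let $\mathscr H=\{a\in\mathscr B:\int a\,dF_0=0\}$. For $a,b\in\mathscr H$, write $A(x)=\int_{-\infty}^xa\,dF_0$ and $B(x)=\int_{-\infty}^xb\,dF_0$. Since $|A|\le\|a\|\min(F_0,1-F_0)$, the function

$$
\dot la(r,x)=a(x)+\bigl(r-1-cF_0(x)\bigr)\frac{A(x)}{F_0(x)(1-F_0(x))}
$$

is bounded; here $0/0=0$. Along the path $dF^\theta=(1+\theta a)\,dF_0$, formula (1) gives

$$
\frac{dF^\theta_{rk}}{dF_{rk}}=(1+\theta a)\Bigl(1+\frac{\theta A}{F_0}\Bigr)^{r-1}\Bigl(1-\frac{\theta A}{1-F_0}\Bigr)^{k-r}=1+\theta\,\dot la(r,\cdot)+O(\theta^2)
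$$

uniformly in $x$. Thus $\dot la(r,\cdot)$ has mean zero under $F_{rk}$. Also, the law of each of the i.i.d. cycles $\mathbf X_j=(X_{1j},\dots,X_{kj})$ is differentiable in quadratic mean along the path, with score

$$
\Lambda a(\mathbf x)=\sum_{r=1}^k\dot la(r,x_r).
$$

Independence within a cycle, followed by the formulas for the binomial mean and variance, gives

$$
\langle a,b\rangle:=\frac1kE[\Lambda a\,\Lambda b]=P(\dot la\,\dot lb)=\int ab\,dF_0+c\int\frac{AB}{F_0(1-F_0)}\,dF_0. \tag{13}
$$

Put $e_t(x)=1_{\{x\le t\}}-F_0(t)$. The left side of (5) is $(I+cK)h(t)$. Hence (5) has a unique solution $\nu(x,\cdot)$, obtained by applying $T$ to $t\mapsto e_t(x)$. Write $\nu_t=\nu(\cdot,t)$.

**LEMMA 3.2.** *For every $t$ we have $\nu_t\in\mathscr H$, and*

$$
TW_n(t)=n^{-1/2}\sum_{j=1}^m\Lambda\nu_t(\mathbf X_j),\qquad \langle\nu_t,b\rangle=B(t)\quad\text{for all }b\in\mathscr H .
$$

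**PROOF.** By Lemma A.1, $T$ is a norm limit of polynomials in $K$, so $\nu$ is bounded and jointly Borel. Let $\mu$ be a finite signed measure. Integrating (5) with respect to $\mu(dx)$ and using Fubini's theorem, we see that

$$
T\ \text{ maps }\ t\mapsto\int e_t\,d\mu\ \text{ to }\ t\mapsto\int\nu_t\,d\mu. \tag{14}
$$

The choice $\mu=F_0$ gives $\nu_t\in\mathscr H$. On $\mathscr H$, the functionals $a\mapsto\dot la(r,x)$ and $a\mapsto\langle a,b\rangle$ are also integrals against finite signed measures, the second because $B/(F_0(1-F_0))$ is bounded. For $a=e_t$, the ratio $A/(F_0(1-F_0))$ equals $\kappa(F_0(\cdot),F_0(t))$. Hence

$$
\dot le_t=\psi_{F_0,t},\qquad\langle e_t,b\rangle=(I+cK)B(t).
$$

Applying (14) to these two identities proves the lemma. □

**PROOF OF THEOREM 2.2(i).** By (8), (11) and (12), $TW_n$ is the image of $(\alpha_1,\dots,\alpha_k)$ under a fixed linear map that is bounded for the supremum norm. This map is defined on $k$-tuples of functions $\alpha$ as in (8), and it extends continuously to the closure of that space. The closure contains $(\mathbb B_r\circ F_{rk})_{r\le k}$, by polygonal approximation of the bridges.

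The continuous mapping theorem now shows that $TW_n$ converges weakly to a tight centered Gaussian element $Z$ of $\mathscr B$. By Lemma 3.1, $Z_n\Rightarrow Z$. Since each $Z_n$ lies in the closed subspace $D$, so does $Z$. Finally, Lemma 3.2, (13) and the central limit theorem give $\operatorname{Cov}(Z(s),Z(t))=\langle\nu_s,\nu_t\rangle$, which is (6). □

**PROOF OF THEOREM 2.2(ii).** The tangent space $\dot{\mathbf P}$ for one cycle is the $L_2$-closure of the linear space $\Lambda\mathscr H$. We use the standard criterion for i.i.d. models [van der Vaart (1998), Lemma 25.23 and Section 25.7; Bickel, Klaassen, Ritov and Wellner (1993), page 183]. It states that $\widehat F_n$ is regular and efficient if there is an $L_2$-bounded family of functions $\varphi_t\in\dot{\mathbf P}$ such that:

(a) along each path that is differentiable in quadratic mean with score $g\in\dot{\mathbf P}$, the parameter $F$ has derivative $t\mapsto E[\varphi_tg]$ in the supremum norm;

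(b) $\sqrt m(\widehat F_n-F_0)(t)=m^{-1/2}\sum_j\varphi_t(\mathbf X_j)+o_p(1)$ for each $t$;

(c) $\sqrt m(\widehat F_n-F_0)$ converges weakly in the supremum norm to a tight limit.

Take $\varphi_t=k^{-1}\Lambda\nu_t$, a uniformly bounded family in $\dot{\mathbf P}$. Condition (b) follows from Lemmas 3.1 and 3.2, and (c) from part (i).

For (a), note that $F(t)$ is the expectation under $F$ of $\xi_t=k^{-1}\sum_r1_{\{X_{r1}\le t\}}$, and that $0\le\xi_t\le1$. Differentiability in quadratic mean implies differentiability in $L_1$. So along a path with score $g$, the derivative of $F(t)$ is $E[\xi_tg]$, uniformly in $t$. The path $F^\theta=F_0+\theta B$ has score $\Lambda b$, and Lemma 3.2 gives

$$
E[\xi_t\,\Lambda b]=B(t)=\langle\nu_t,b\rangle=E[\varphi_t\,\Lambda b].
$$

By continuity, $E[\xi_tg]=E[\varphi_tg]$ for all $g\in\dot{\mathbf P}$. This proves (a). □

## APPENDIX

**LEMMA A.1** (Maximum principle). *For every distribution function $F$ and every $\lambda\ge0$, the operator $I+\lambda K_F$ is invertible on $\mathscr B$. Its inverse has norm at most $2$ and is a norm limit of polynomials in $K_F$.*

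**PROOF.** Given $h\in\mathscr B$, put $w=h+\lambda K_Fh$ and

$$
y(v)=\lambda\int\kappa(F(x),v)\,h(x)\,dF_0(x),\qquad0\le v\le1 .
$$

Then $h=w-y\circ F$, the function $y$ is continuous, and $y(0)=y(1)=0$.

Suppose that $y$ exceeds $\|w\|$ somewhere. Then there are $p<q$ with $y(p)=y(q)=\|w\|$ and $y>\|w\|$ on $(p,q)$. Fix $x$ and consider the integrand as a function of $v\in[p,q]$. If $F(x)\notin(p,q)$, it is affine. If $F(x)\in(p,q)$, then $h(x)=w(x)-y(F(x))<0$, so it is a negative multiple of a concave function. In both cases it is convex. Hence $y$ is convex on $[p,q]$ and cannot exceed its value at the endpoints, a contradiction.

The same argument applies to $-h$. Thus $|y|\le\|w\|$, and

$$
\|h\|\le2\,\|(I+\lambda K_F)h\|. \tag{15}
$$

The lemma is trivial for $\lambda=0$. Suppose that it holds for $\lambda$, with inverse $T_\lambda$, and let $0\le\eta\le1/4$. Then $\|\eta T_\lambda K_F\|\le1/2$, so $I+(\lambda+\eta)K_F$ has the inverse $\sum_{j\ge0}(-\eta T_\lambda K_F)^jT_\lambda$. This is again a norm limit of polynomials in $K_F$, and its norm is at most $2$ by (15). Every $\lambda\ge0$ is reached in finitely many such steps. □

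**VERIFICATION OF REMARK 2.2.** Let $F_0$ be arbitrary and put $J(x)=F_0\{x\}$. Represent the observations as quantile transforms of uniform order statistics. Under $P$, the variable $x$ still has law $F_0$, but the conditional mean of $r-1$ is now $c(F_0(x)-J(x)/2)$. Relations (3), (8) and (11) do not use continuity, so

$$
(I+cK_{\widehat F_n})(\widehat F_n-F_0)(t)+\frac c2K_{\widehat F_n}J(t)=(P_n-P)\psi_{\widehat F_n,t}\to0\qquad\text{a.s.}
$$

Let $k\ge2$ and $J(t)=p>0$. Almost surely, some observation of rank $1$ eventually equals $t$. Finiteness of (2) then forces $0<\widehat F_n(t)<1$, and therefore $K_{\widehat F_n}J(t)\ge p^2$. The first term in the display is at most $k\|\widehat F_n-F_0\|$ in absolute value, which gives the claim. □

**VERIFICATION OF REMARK 2.3.** In this case, Theorem 5 of Dümbgen and Zamanzade (2020) shows that their estimator has the same asymptotic variance as the pooled empirical distribution function, whose influence function is $\xi_t-t$. By the proof of Theorem 2.2(ii), $\varphi_t$ is the orthogonal projection of $\xi_t-t$ on $\dot{\mathbf P}$. It therefore suffices to show that these two functions differ.

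If they were equal, independence would make $\dot l\nu_t(r,x)-1_{\{x\le t\}}$ almost everywhere constant on $(0,1)$, for $r=1$ and for $r=2$. Subtracting the two relations shows that $\int_0^x\nu_t(u)\,du$ would be a multiple of $x(1-x)$. Then $\dot l\nu_t(r,\cdot)$ would be almost everywhere affine, which is incompatible with its jump at $t$. □
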